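# Thompson Sampling for Bandit Change-Point Detection: A Square-Root Law and a Sharp Factor of Two

Claude

*Autonomous unpublished manuscript*

## Abstract

When only $q$ of $K$ data streams can be observed per time step, a changed stream goes unobserved for a while before a sensor settles on it. The Thompson-Sampling-Shiryaev-Roberts-Pollak (TSSRP) algorithm of Zhang and Mei uses prior knowledge to shorten this search, but it randomizes only the initial values of its statistics. We ask what happens if the status of each stream, changed or unchanged, is drawn from the posterior instead. In the limit of rare changes this gives an exactly solvable sampling policy. We find its search delay up to an additive constant, uniformly in $K$, $q$, the prior and the change time. The policy observes each stream at a frequency proportional to the square root of its prior probability. Its search delay is at most twice that of the best policy, plus a constant, and the factor two is sharp. In contrast, TSSRP has long-run search delay at least $K/(2q)-O(1)$ for every choice of its prior, even when the optimum is bounded.

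## 1 Introduction

Sensor networks, production lines and disease surveillance systems often produce more data streams than can be read at once. The streams are rarely equally suspect, since some machines are older and some sites are more exposed. A sampling policy should use this knowledge without abandoning the remaining streams.

In this work we study the *search delay*, the expected number of steps after a change at which the changed stream is not observed. The rest of the detection delay is spent accumulating evidence, as in the classical one-stream problem.

Zhang and Mei (2023) introduced TSSRP to bring Thompson sampling (Thompson, 1933) and prior knowledge into this problem, and left its delay open. Delay guarantees exist for round-robin CUSUM rules (Xu, Mei and Moustakides, 2021; Chaudhuri, Fellouris and Tajer, 2024) and for an $\epsilon$-greedy rule (Gopalan, Lakshminarayanan and Saligrama, 2021). Those results concern optimality as false alarms become rare, with $K$ fixed.

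The closest work is Doss and Zhu (2026). They draw the status of each stream from its posterior under a Geometric($p$) prior, and use the draws to minimize a one-step loss. For identical streams, one sensor and a change at the start, they bound the number of observations on each unchanged stream by a quantity that diverges as $p\to0$. The same bound holds for the greedy rule, which leads them to suggest that randomization may be unimportant. They leave small $p$ and later change times for future work.

We analyze a direct form of posterior sampling in the limit $p\to0$, which we call the Posterior-Sampling Shiryaev-Roberts (PSSR) algorithm. Let $w_k$ be the prior probability that stream $k$ is the one that changes. Our contributions are threefold.

1. At every change time, the search delay of PSSR for stream $k$ is
$$\frac1q\sqrt{\frac{\kappa_k}{w_k}}\sum_{j=1}^K\sqrt{w_j\kappa_j}+O(1),$$
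where $\kappa_k$ is an explicit series in the likelihood ratios of stream $k$.
2. Averaged over the prior, this is at most twice the optimal search delay plus a constant. No smaller factor is valid.
3. TSSRP and the greedy posterior rule can both be worse than optimal by a factor of order $K$. So it can matter a great deal whether one samples from the posterior or maximizes it.

The second result parallels the theorem of Sellke and Valiant (2026), conjectured by Guha and Munagala (2014), that Thompson sampling makes at most twice as many mistakes as any other policy. Their arms evolve only when played, whereas our streams can change while unobserved. Our factor two has a different source, Wallis's product. Square-root frequencies are classical in noiseless scheduling and probing (Ammar and Wong, 1985; Cohen et al., 2014), and Edmonds and Pruhs (2003) studied service in proportion to outstanding demand. Here the observations are noisy, and the constants depend on the whole law of the likelihood ratio.

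Section 2 gives the formulation and background. Section 3 presents the algorithm and its properties, Section 4 works out examples, and Section 5 concludes. Proofs are in the Appendix.

## 2 Problem Formulation and Backgrounds

### 2.1 Problem Formulation

The observations $X_{k,t}$ are independent across streams $k=1,\dots,K$ and times $t\ge1$. Stream $k$ has known pre-change and post-change densities $f_{k,0}$ and $f_{k,1}$, with $f_{k,1}\ll f_{k,0}$. Write $\Lambda_{k,t}=f_{k,1}(X_{k,t})/f_{k,0}(X_{k,t})$. Under $\mathbb P_\infty$ no stream changes. Under $\mathbb P_{k,\nu}$ stream $k$ alone changes, starting at step $\nu$. We assume that
$$1-\mathbb E_\infty\sqrt{\Lambda_{k,1}}\ \ge\ h>0\qquad\text{for all }k.$$
Throughout, $C$ denotes a constant that depends only on $h$, and $O(1)$ denotes a quantity bounded by such a constant.

A sampling policy chooses a layout $S_t$ of at most $q<K$ streams, using past observations and independent randomization. We let it run forever and define the search delay
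$$J_k(\nu)=\mathbb E_{k,\nu}\,\#\{t\ge\nu:\ k\notin S_t\}.$$
For a prior $w_1,\dots,w_K>0$ with $\sum_kw_k=1$, put
$$\bar J_k=\liminf_{N\to\infty}\frac1N\sum_{\nu\le N}J_k(\nu),\qquad \bar J=\liminf_{N\to\infty}\frac1N\sum_{\nu\le N}\sum_kw_kJ_k(\nu).$$
Let $J^*$ be the infimum of $\bar J$ over all policies. A lower bound on $J^*$ is also a lower bound for the worst case over $\nu$.

### 2.2 The TSSRP Algorithm

Starting from $R_{k,0}=0$ and $L_{k,0}=1$, the local statistics are
$$R_{k,t}=(R_{k,t-1}+1)\Lambda_{k,t}^{\delta_{k,t}},\qquad L_{k,t}=L_{k,t-1}\Lambda_{k,t}^{\delta_{k,t}},\qquad \delta_{k,t}=\mathbf 1\{k\in S_t\}.$$
At every step TSSRP draws a fresh $\tilde R_{k,t}\ge0$ from a prior $G_k$. It takes $S_{t+1}$ to be the $q$ streams with the largest $R^*_{k,t}=R_{k,t}+L_{k,t}\tilde R_{k,t}$. The alarm is raised at the first time $T$ at which the sum of the $r$ largest $R_{k,t}$ reaches a threshold $A$.

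### 2.3 Ladder Variables and Two Constants

Fix a stream and drop its index. Let $M_n=\Lambda_1\cdots\Lambda_n$ and $M_0=1$. We write $\mathbb E$ for the pre-change law and $\tilde{\mathbb E}$ for the post-change law. Define
$$\kappa=\frac2\pi\exp\Big\{\sum_{n\ge1}\frac1n\,\mathbb E\frac{2M_n}{1+M_n}\Big\},\qquad
\kappa^\circ=\frac12\exp\Big\{\sum_{n\ge1}\frac1n\,\mathbb E\big[1-(1-M_n)_+^2\big]\Big\}.\tag{1}$$
Both integrands are at most $2\sqrt{M_n}$, so $\kappa,\kappa^\circ\le C$.

Let $\tau_-=\min\{n\ge1:M_n\le1\}$, $\tau_+=\min\{n\ge1:M_n>1\}$ and $U=M_{\tau_-}$. We use two classical facts (Feller, 1971, Sections XII.3 and XVIII.3). An atom of $\Lambda$ at zero is covered by their versions for killed walks. The first is the pair of Spitzer–Baxter identities
$$1-\mathbb EU^s=\exp\Big\{-\sum_n\tfrac1n\mathbb E[M_n^s;M_n\le1]\Big\}\qquad(s>0),\tag{2}$$
$$1-\mathbb E[M_{\tau_+}^{-s};\tau_+<\infty]=\exp\Big\{-\sum_n\tfrac1n\mathbb E[M_n^{-s};M_n>1]\Big\}\qquad(s\ge0).\tag{3}$$
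For the second, let $Qf(y)=\mathbb Ef(y\Lambda)$, $Q_-f(y)=\mathbb Ef(yU)$ and $Q_+f(y)=\mathbb E[f(yM_{\tau_+});\tau_+<\infty]$. On functions with $f(0)=0$ and $f(y)/y$ bounded, the Wiener–Hopf factorization reads
$$I-Q=(I-Q_+)(I-Q_-).\tag{4}$$

## 3 Posterior Sampling for Change-Point Detection

### 3.1 Methodology Development

Suppose that one sensor is responsible for a group of streams. Give these streams independent geometric change times, with hazards proportional to $w_k$. In each round, draw the status of every stream from its posterior, and observe the streams drawn as changed. When the hazards are small, most rounds select no stream and very few select two. We skip the empty rounds, at no cost in real time, and let the hazards tend to zero. The geometric prior serves only to derive the policy; our guarantees are for fixed $\nu$.

> **Algorithm 1 (PSSR).** Assign each stream independently to a uniformly chosen sensor, and choose initial values $x_k\ge0$. At each step, each sensor with a nonempty group $\mathcal G$ does the following.
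>
> 1. Draw a standard exponential variable $\xi$, and let $\theta>0$ solve
> $$\theta\sum_{k\in\mathcal G}x_k+\frac{\theta^2}2\sum_{k\in\mathcal G}w_k=\xi.$$
> 2. Replace $x_k$ by $x_k+w_k\theta$ for every $k\in\mathcal G$.
> 3. Choose $k\in\mathcal G$ with probability proportional to $x_k$. Observe it, and multiply $x_k$ by $\Lambda_{k,t}$.
>
> The statistics $R_{k,t}$ and the alarm time $T$ are as in Section 2.2.

Thus $x_k$ is a Shiryaev-Roberts statistic whose increment is $w_k\theta$ in place of $1$. The cost per step is linear in $K$, and the sampling policy has no tuning parameter.

### 3.2 Choice of Parameters

**Initial values.** For each stream, let
$$Z=\Big(2\sum_{j\ge0}\xi_jM_j^2\Big)^{1/2},\qquad Y=Z\Lambda,\tag{5}$$
where the $\xi_j$ are standard exponential, $\Lambda$ is a further pre-change likelihood ratio, and all are independent of each other and of $(M_j)$. Let $Z^\dagger$ have the law of $Z$ reweighted by $1/Z$. Put
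$$a_k=\sqrt{w_k\kappa_k},\qquad a_{\mathcal G}=\sum_{k\in\mathcal G}a_k.$$
The initial law $G^*$ picks one index $i\in\mathcal G$ with probability $a_i/a_{\mathcal G}$. It then sets, independently, $x_i=\sqrt{w_i}\,Y_i$ and $x_k=\sqrt{w_k}\,Z_k^\dagger$ for $k\ne i$. As in Pollak (1985), the random start serves to make the delay independent of $\nu$.

**The prior.** Without prior knowledge one can take $w_k\propto\kappa_k$. By Theorem 3 below, every stream then has search delay $q^{-1}\sum_j\kappa_j+O(1)$.

### 3.3 Theoretical Properties of PSSR

We first confirm that PSSR is a limit of posterior sampling.

**Theorem 1.** *Fix a group, its initial values $x_k$, and the data that each stream returns on its successive observations. Consider the scheme of Section 3.1 with hazards $\epsilon^2w_k$ per round and initial odds $\epsilon x_k$. For every $t$, its first $t$ nonempty selections converge in law, as $\epsilon\to0$, to the first $t$ selections of Algorithm 1.*

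Next we describe the in-control layout. Although the selection probabilities are linear in the posterior odds, the frequencies follow a square-root law.

**Theorem 2.** *Under $\mathbb P_\infty$, for any initial values, the fraction of steps at which stream $k\in\mathcal G$ is observed converges almost surely to $a_k/a_{\mathcal G}$.*

Our main result concerns the out-of-control state.

**Theorem 3.** *Start PSSR from $G^*$. Then $J_k(\nu)$ does not depend on $\nu$, and*
$$\Big|J_k(\nu)-\frac1q\sqrt{\frac{\kappa_k}{w_k}}\sum_{j=1}^K\sqrt{w_j\kappa_j}\Big|\le C.$$
*In particular,* $\bar J^{\rm PSSR}=q^{-1}\big(\sum_k\sqrt{w_k\kappa_k}\big)^2+O(1)$.

Since $J_k(\nu)$ is finite, a sensor settles on the changed stream with probability one. We now compare PSSR with all other policies.

**Theorem 4.**

*(a)* $J^*\ge q^{-1}\big(\sum_k\sqrt{w_k\kappa^\circ_k}\big)^2-2\sum_kw_k\kappa_k^\circ$.

*(b) Every pair of densities satisfies $\kappa\le2\kappa^\circ$. Consequently, for all $K$, $q$ and $w$, PSSR started from $G^*$ satisfies*
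$$\bar J^{\rm PSSR}\le2J^*+C.$$

*(c) For every $c<2$ there is a pair of densities such that, for identical streams, uniform $w$ and $q=1$, we have $\liminf_{K\to\infty}\bar J^{\rm PSSR}/J^*>c$.*

No such bound holds for the rules that select the largest statistics.

**Theorem 5.**

*(a) For TSSRP with any priors $G_1,\dots,G_K$, every stream satisfies*
$$\bar J_k\ge\frac K{2q}-1-2\kappa_k^\circ.$$

*(b) Let $w_{(q)}$ be the $q$-th largest prior weight. The greedy posterior rule, which observes the $q$ largest values of $w_k(R_{k,t-1}+1)$, satisfies $\bar J\ge Kw_{(q)}/2-C$.*

Part (a) holds because $L_{k,t}\to0$ in control, so the prior of TSSRP is forgotten. This is consistent with the gains from informative priors in the simulations of Zhang and Mei (2023), where the change occurs at $\nu=1$.

Finally, the search delay controls the detection delay.

**Corollary 1.** *Take $A=K\gamma$ with $\gamma>1$. Then $\mathbb E_\infty T\ge\gamma$. If $I_k=\tilde{\mathbb E}\log\Lambda_k$ and $v_k=\tilde{\mathbb E}(\log\Lambda_k)^2$ are finite, then for $\nu<\gamma$,*
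$$\mathbb E_{k,\nu}(T-\nu\mid T\ge\nu)\le\frac{\log(K\gamma)}{I_k}+\frac{v_k}{I_k^2}+\frac{J_k(\nu)}{1-\nu/\gamma}.$$

## 4 Examples

### 4.1 The Value of Prior Knowledge

Take identical streams, $q=1$ and $K\to\infty$. Theorems 3 and 5 give the following values of $\bar J$.

| Prior | PSSR | TSSRP, any $G_k$ | Greedy posterior rule |
|---|---|---|---|
| uniform | $\kappa K+O(1)$ | $\ge K/2-C$ | $\ge\kappa^\circ(K-2)$, by Theorem 4 |
| $w_k\propto k^{-2}$ | $\sim(6\kappa/\pi^2)\log^2K$ | $\ge K/2-C$ | $\ge3K/\pi^2-C$ |
| $w_k\propto k^{-3}$ | bounded | $\ge K/2-C$ | $\ge0.41K-C$ |

In general, $\bar J^{\rm PSSR}=\kappa e^{H_{1/2}(w)}/q+O(1)$ for identical streams, where $H_{1/2}$ is the Rényi entropy of order $1/2$.

### 4.2 Gaussian Streams

Suppose that $N(0,1)$ changes to $N(\mu,1)$. As $\mu\to\infty$, both series in (1) vanish, so $\kappa/\kappa^\circ\to4/\pi$. As $\mu\to0$, we have $\kappa/\kappa^\circ\to\pi/2$ (Appendix A.6). For a weak Gaussian shift and many streams, PSSR therefore exceeds the lower bound by about 57%.

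## 5 Conclusions and Discussion

Drawing the status of each stream from its posterior produces square-root sampling frequencies and a search delay within a sharp factor of two of the optimum. Randomizing initial values, or maximizing the posterior, can lose a factor of order $K$.

The results have limits. PSSR is not optimal, and a greedy rule may do better when the streams are exchangeable. Theorem 3 uses the start $G^*$, and Corollary 1 does not bound the conditional delay for $\nu\ge\gamma$. The random increment $\theta$ is what decouples the streams. We expect the same leading term when $\theta$ is constant and no stream dominates $\sum_ka_k$, but we have not proved this. Unknown post-change distributions and dependent streams also remain open.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

A round without an observation of stream $k$ changes its posterior odds $O_k$ to $(O_k+\epsilon^2w_k)/(1-\epsilon^2w_k)$. After $\lfloor s/\epsilon\rfloor$ empty rounds, the probability $O_k/(1+O_k)$ of selecting $k$ is therefore $\epsilon(x_k+w_ks)+o(\epsilon)$, uniformly for bounded $s$ and $x_k$.

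Hence $\epsilon$ times the index of the first nonempty round converges in law to a variable $\theta$ with
$$\mathbb P(\theta>s)=\exp\Big\{-s\sum_kx_k-\frac{s^2}2\sum_kw_k\Big\}.$$
The probability that this round selects two or more streams tends to zero. In the limit, given $\theta$, it selects $k$ with probability proportional to $x_k+w_k\theta$. The observation multiplies $O_k$ by its likelihood ratio. This is one step of Algorithm 1, and induction on $t$ finishes the proof. ∎

### A.2 One Stream on an Internal Clock

We embed the algorithm in continuous time, in the manner of Athreya and Karlin (1968). Let each $x_k$ grow at speed $w_k$ and *ring* at rate $x_k$, independently of the other streams. At each ring, multiply $x_k$ by a fresh likelihood ratio. The wait for the next ring in a group has the law of $\theta$, and the ringing stream is chosen in proportion to $x_k+w_k\theta$. So the successive rings of a group are exactly the steps of its sensor.

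Put $z=x_k/\sqrt{w_k}$, and measure time in units of $1/\sqrt{w_k}$. Then $z$ grows at speed one and rings at rate $z$. Let $Y_0=z(0)$, and let $Z_n$ and $Y_n$ be the values just before and after the $n$-th ring. Then
$$Z_n=(Y_{n-1}^2+2\xi_n)^{1/2},\qquad Y_n=Z_n\Lambda_n.$$
The gaps between rings are $\Delta_n=Z_n-Y_{n-1}$. Write $\sigma_n=\Delta_1+\dots+\Delta_n$, and let $N(s)$ count the rings in $(0,s]$.

Given $Y_{n-1}=y$, the variable $Z_n$ has survival function $e^{-(z^2-y^2)/2}$ on $z\ge y$, and its density is $z$ times this. Hence
$$\mathbb E\Big[\int_{Y_{n-1}}^{Z_n}g(z)\,dz\ \Big|\ Y_{n-1}\Big]=\mathbb E\big[g(Z_n)/Z_n\mid Y_{n-1}\big].\tag{6}$$

In control, (5) gives a stationary version of the chain. It is ergodic, being a function of an i.i.d. sequence. Subadditivity of $x^{s/2}$ gives $\mathbb EZ^s<\infty$ for $0<s<1$, and $\mathbb E\sqrt Y\le\mathbb E\sqrt Z\le C$. Since $Z^2\ge2\xi_0$, also $\mathbb EZ^s<\infty$ for $-2<s\le0$.

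Set $m=1/\mathbb E[1/Z]$. By (6), the stationary mean gap is $1/m$. By (6) and Palm inversion (Baccelli and Brémaud, 2003, Chapter 1), the process $z(\cdot)$ is time-stationary when $z(0)\sim Z^\dagger$. In that case its mean and its ring intensity both equal $m$.

**Lemma 1.** $m^2=\kappa$.

The variable $Z^2$ is an exponential functional of a compound Poisson process. The Mellin transforms of such functionals are described by Patie and Savov (2018). We give a direct proof, using a periodicity argument as in Kuznetsov and Pardo (2013).

*Proof.* The function $\Psi(s)=\mathbb EZ^s$ is analytic and bounded on the strip $-7/4<\operatorname{Re}s<3/4$. Let $\varphi(s)=\mathbb E\Lambda^s$, so that $|\varphi(s)|<1$ for $0<\operatorname{Re}s<1$. Taking $g(z)=sz^{s-1}$ in (6) gives
$$(1-\varphi(s))\Psi(s)=s\Psi(s-2),\qquad 1/4<\operatorname{Re}s<3/4.\tag{7}$$

Define $\ell_s(x)=x^2(x^s-1)/(x^2-1)$, with $\ell_s(0)=0$ and $\ell_s(1)=s/2$. Then $\ell_s(x)-\ell_{s-2}(x)=x^s$. On the strip,
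$$|\ell_s(x)|\le C(1+|s|)(x^{1/4}+x^{3/4}).\tag{8}$$
So $B(s)=\sum_nn^{-1}\mathbb E\,\ell_s(M_n)$ is analytic there, and $B(s)-B(s-2)=-\log(1-\varphi(s))$ for $1/4<\operatorname{Re}s<3/4$. It follows that
$$\Psi_0(s)=2^{s/2}\,\Gamma(1+s/2)\,e^{B(s)}$$
has no zeros on the strip and also satisfies (7). Hence $\Psi/\Psi_0$ extends to an entire function of period $2$.

For each fixed $x$, $\operatorname{Re}\ell_s(x)$ is bounded on the strip. By (8) and dominated convergence, $\operatorname{Re}B(s)=o(|\operatorname{Im}s|)$ uniformly on the strip. Stirling's formula then gives
$$|\Psi(s)/\Psi_0(s)|\le e^{(\pi/4+o(1))|\operatorname{Im}s|}.$$
In the Fourier expansion $\Psi/\Psi_0=\sum_nc_ne^{i\pi ns}$, this growth bound forces $c_n=0$ for $n\ne0$. Evaluating at $s=0$ gives $\Psi=\Psi_0$. Finally $\ell_{-1}(x)=-x/(1+x)$, so
$$\frac1m=\Psi_0(-1)=\sqrt{\frac\pi2}\exp\Big\{-\sum_n\frac1n\mathbb E\frac{M_n}{1+M_n}\Big\}.\qquad∎$$

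**Lemma 2.**

*(a) In control, $N(s)/s\to m$ almost surely from any start.*

*(b) In control, if $Y_0\sim Y$, then $|\mathbb EN(s)-ms|\le C$ for all $s$.*

*(c) Under the post-change law, let $\zeta=\lim_n\sigma_n$. Then $\tilde{\mathbb E}\zeta\le C$ from any start, and $\tilde{\mathbb E}\zeta=m$ if $z(0)\sim Z^\dagger$.*

*Proof.* (a) Run two chains from $y$ and $y'$ with the same $(\xi_n,\Lambda_n)$. The maps $y\mapsto\sqrt{y^2+2\xi}$ and $y\mapsto\sqrt{y^2+2\xi}-y$ are 1-Lipschitz, and the second takes values in $[0,\sqrt{2\xi}]$. Therefore
$$|\Delta_n-\Delta_n'|\le\min\{|y-y'|M_{n-1},\sqrt{2\xi_n}\}\le|y-y'|^{1/2}M_{n-1}^{1/2}(2\xi_n)^{1/4}.$$
Summing gives
$$\mathbb E\sum_n|\Delta_n-\Delta_n'|\le C|y-y'|^{1/2}.\tag{9}$$
Comparing with the stationary chain and applying the ergodic theorem, we get $\sigma_n/n\to1/m$ almost surely. This proves (a).

(b) By (9), the function $g(y)=\sum_{n\ge1}(\mathbb E_y\Delta_n-1/m)$ is well defined and satisfies $|g(y)|\le C(1+\sqrt y)$. By the Markov property, $\sigma_n-n/m+g(Y_n)$ is a martingale. We will stop it at $n^*=N(s)+1$, so we first bound $Y_{n^*}$.

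Let $F(z)=\sqrt{1+z}$. Jensen's inequality gives $QF\le F$. Also $QF(z)-F(z)\le1-h\sqrt z$, which is at most $-1$ for $z\ge4/h^2$. So the generator satisfies
$$F'(z)+z\,(QF(z)-F(z))\le C-F(z).$$
Dynkin's formula gives $\mathbb EF(z(s))\le\mathbb EF(Y_0)+C\le C$. Given the past at time $s$, the wait $\sigma_{n^*}-s$ is stochastically at most $\sqrt{2\xi}$. Since $Z_{n^*}=z(s)+\sigma_{n^*}-s$, we obtain
$$0\le\mathbb E\sigma_{n^*}-s\le C,\qquad\mathbb E\sqrt{Y_{n^*}}\le\mathbb E\sqrt{Z_{n^*}}\le C.$$

Now apply optional stopping at $n^*\wedge n$ and let $n\to\infty$. The term $\mathbb E[g(Y_n);n^*>n]$ tends to zero because the $g(Y_n)$ are identically distributed and integrable. Thus
$$\mathbb En^*/m=\mathbb E\sigma_{n^*}+\mathbb Eg(Y_{n^*})-\mathbb Eg(Y_0)=s+O(1).$$
As $m=\sqrt\kappa\le C$, this proves (b).

(c) For $n\ge2$ we have $Z_n^2\ge2\xi_n+2\xi_1M_{n-1}^2\ge4\sqrt{\xi_1\xi_n}\,M_{n-1}$. Also $\tilde{\mathbb E}\Lambda^{-1/2}=\mathbb E\sqrt\Lambda\le1-h$. Identity (6) holds under the post-change law too, so
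$$\tilde{\mathbb E}\Delta_n=\tilde{\mathbb E}[1/Z_n]\le\tfrac12\Gamma(3/4)^2(1-h)^{n-1}.$$
Together with $\tilde{\mathbb E}\Delta_1\le\sqrt{\pi/2}$, this gives $\tilde{\mathbb E}\zeta\le C$.

Let $z(0)\sim Z^\dagger$, and let $L(u,s]$ be the product of the likelihood ratios at the rings in $(u,s]$. In control,
$$z(s)=z(0)L(0,s]+\int_0^sL(u,s]\,du.$$
Change measure on each event $\{N(s)=n\}$ and sum over $n$. This gives $\mathbb EL(0,s]=\tilde{\mathbb P}(\zeta>s)$ and $\mathbb E[z(0)L(0,s]]=\tilde{\mathbb E}[z(0);\zeta>s]$. Taking expectations above and using stationarity,
$$m=\tilde{\mathbb E}[z(0);\zeta>s]+\int_0^s\tilde{\mathbb P}(\zeta>u)\,du.$$
Let $s\to\infty$. The first term vanishes because $z(0)$ is integrable and $\zeta<\infty$. ∎

### A.3 Proofs of Theorems 2 and 3

Return to the internal clock shared by the group. By Lemmas 1 and 2(a), stream $k$ rings at long-run rate $\sqrt{w_k}\,m_k=a_k$. This proves Theorem 2.

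For Theorem 3, condition on the assignment, and let $\mathcal G$ be the group containing $k$. We use two standard facts (Baccelli and Brémaud, 2003, Chapter 1).

- The Palm version of a superposition of independent stationary point processes is obtained by choosing one of them, with probability proportional to its intensity, and putting that one in its Palm version.
- A Palm version is invariant under the shift to the next point.

By the first fact, $G^*$ is the Palm law of the state just after a ring of the group. By the second, the state has law $G^*$ after every in-control step. So $J_k(\nu)=J_k(1)$.

Under $\mathbb P_{k,1}$, the rings of stream $k$ accumulate at a finite internal time $\zeta_k$, which is distributed as $\zeta/\sqrt{w_k}$. The sensor's steps are the rings before $\zeta_k$. So the steps that miss stream $k$ are exactly the rings of the other members of $\mathcal G$ in $(0,\zeta_k)$. Given the index $i$ chosen by $G^*$, those streams are independent of $\zeta_k$. Put $b=a_{\mathcal G}-a_k$, and consider two cases.

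*Case $i\ne k$,* which has probability $b/a_{\mathcal G}$. Lemma 2(c) gives $\mathbb E\zeta_k=m_k/\sqrt{w_k}=\kappa_k/a_k$. Each stream $j\notin\{i,k\}$ is stationary, so it rings $a_j\mathbb E\zeta_k$ times on average. By Lemma 2(b), stream $i$ rings $a_i\mathbb E\zeta_k+O(1)$ times on average. The expected count is $b\kappa_k/a_k+O(1)$.

*Case $i=k$,* which has probability $a_k/a_{\mathcal G}$. All the other streams are stationary, so the expected count is $b\,\mathbb E\zeta_k\le Cb/\sqrt{w_k}$. After multiplying by the probability of this case, the contribution is at most $C\sqrt{\kappa_k}\le C$.

Given the assignment, the search delay is therefore
$$\frac b{a_{\mathcal G}}\cdot\frac{b\kappa_k}{a_k}+O(1)=\frac{b\kappa_k}{a_k}-\frac{b\kappa_k}{a_{\mathcal G}}+O(1)=\frac{b\kappa_k}{a_k}+O(1).$$
Averaging over the assignment replaces $b$ by $q^{-1}\sum_{j\ne k}a_j$. Including the term $j=k$ adds only $\kappa_k/q\le C$. ∎

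### A.4 Proof of Theorem 4

We bound each stream separately by putting a price on its observations. This is the relaxation of Whittle (1988). The resulting one-stream problem is of the kind studied by Banerjee and Veeravalli (2013).

Fix a stream, drop its index, and put
$$\beta=\frac{1-\mathbb EU^2}{1-\mathbb EU}\ge1,\qquad\lambda=(1-\mathbb EU)\,\mathbb P(\tau_+=\infty).$$
Identity (2) with $s=1,2$ and identity (3) with $s=0$ give $\kappa^\circ=\beta/(2\lambda)$.

Let $\phi$ be bounded, nondecreasing, concave and Lipschitz, with $\phi(0)=0$. Let $W_j$ be a product of $j$ independent copies of $U$, and set
$$H(y)=\sum_{j\ge0}\mathbb E\,\phi(yW_j).$$
Since $\mathbb EU<1$, the function $H$ is nondecreasing, concave and Lipschitz. Dominated convergence gives $H(y)/y\to0$ as $y\to\infty$. Since $(I-Q_-)H=\phi$, the factorization (4) gives
$$H-QH=\phi-Q_+\phi\le\mathbb P(\tau_+=\infty)\,\phi.\tag{10}$$
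Equality holds at $y$ if $\phi$ is constant on $[y,\infty)$.

**Lemma 3.** *For any policy, let $u_N=N^{-1}\sum_{t\le N}\mathbb P_\infty(k\in S_t)$.*

*(a) Along any subsequence on which $u_N\to u$,*
$$\liminf\frac1N\sum_{\nu\le N}J_k(\nu)\ge\kappa^\circ\Big(\frac1u-2\Big).$$

*(b) If $c>0$ and $\mathbb P_\infty(k\in S_t,\ R_{k,t-1}+1<c)\to0$, then $\bar J_k\ge c/2-2\kappa^\circ$.*

*Proof.* (a) Write $R_t=R_{k,t}$. A change of measure gives
$$\sum_{\nu\le N}J_k(\nu)\ge\sum_{t\le N}\sum_{\nu\le t}\mathbb P_{k,\nu}(k\notin S_t)=\sum_{t\le N}\mathbb E_\infty[R_{t-1}+1;\ k\notin S_t].\tag{11}$$
For $c>0$, take $\phi(y)=\frac12(1-\mathbb EU^2)\{c^2-(c-y)_+^2\}$. Then
$$H'(y)=(1-\mathbb EU^2)\sum_{j\ge0}\mathbb E[W_j(c-yW_j)_+]\ge\beta c-y,$$
and (10) gives $H-QH\le\lambda\beta c^2/2$.

If $k\notin S_t$, the first bound gives $R_{t-1}+1+H(R_t)-H(R_{t-1})\ge\beta c$. If $k\in S_t$, the second bound and monotonicity show that $H(R_t)-H(R_{t-1})$ has conditional mean at least $-\lambda\beta c^2/2$. Moreover $\mathbb E_\infty R_N=N$, so $\mathbb E_\infty H(R_N)\le H(N)$ by concavity. Summing over $t$ and using (11),
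$$\frac1N\sum_{\nu\le N}J_k(\nu)\ge\beta c(1-u_N)-\frac{\lambda\beta c^2}2u_N-\frac{H(N)}N.$$
Pass to the limit and take the supremum over $c$. This gives $\kappa^\circ(1-u)^2/u\ge\kappa^\circ(1/u-2)$, with the value $+\infty$ if $u=0$.

(b) Take $\phi(y)=(1-\mathbb EU)\min(y,c)$. Then $H$ is 1-Lipschitz, and $QH\le H$ by concavity. By the equality case of (10), $H-QH=\lambda c$ on $[c,\infty)$. Hence
$$0\le\mathbb E_\infty H(R_N)\le N-\lambda c\sum_{t\le N}\mathbb P_\infty(k\in S_t,\ R_{t-1}+1\ge c).$$
So $\limsup u_N\le1/(\lambda c)$. Part (a) now gives $\bar J_k\ge\kappa^\circ(\lambda c-2)=\beta c/2-2\kappa^\circ$. ∎

*Proof of Theorem 4(a).* Take a subsequence that attains $\bar J$ and along which each stream's frequency converges, say to $u_k$. Since $\sum_ku_k\le q$, the Cauchy–Schwarz inequality gives
$$\sum_k\frac{w_k\kappa_k^\circ}{u_k}\ge\frac1q\Big(\sum_k\sqrt{w_k\kappa_k^\circ}\Big)^2.$$
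Now apply Lemma 3(a) to each stream. ∎

*Proof of Theorem 4(b).* By (1),
$$\frac\kappa{\kappa^\circ}=\frac4\pi\exp\sum_n\frac1n\mathbb E\,d(M_n),\qquad
d(x)=\begin{cases}-x^2\,\dfrac{1-x}{1+x},&x\le1,\\[2mm]\dfrac{x-1}{x+1},&x>1.\end{cases}\tag{12}$$
The values $x\le1$ contribute nonpositively. For $x>1$, expand $d$ into nonnegative terms:
$$d(x)=\sum_{j\ge1}\big(x^{-(2j-2)}-2x^{-(2j-1)}+x^{-2j}\big).\tag{13}$$

Under the post-change law $\tau_+$ is finite almost surely. Put $V=1/M_{\tau_+}\in(0,1)$ and $\psi(s)=1-\tilde{\mathbb E}V^s$. A change of measure in (3) gives
$$\psi(s)=\exp\Big\{-\sum_n\tfrac1n\mathbb E[M_n^{1-s};M_n>1]\Big\},\qquad s\ge1.$$
By (13) and Tonelli's theorem,
$$\exp\sum_n\frac1n\mathbb E[d(M_n);M_n>1]=\prod_{j\ge1}\frac{\psi(2j)^2}{\psi(2j-1)\psi(2j+1)},\tag{14}$$
and every factor is at least one.

The function $\psi(s)/s=\tilde{\mathbb E}\int_V^1v^{s-1}dv$ is log-convex, by the Cauchy–Schwarz inequality. So the $j$-th factor in (14) is at most $(2j)^2/\{(2j-1)(2j+1)\}$. By Wallis's formula, the product is at most $\pi/2$. Thus $\kappa/\kappa^\circ\le(4/\pi)(\pi/2)=2$. The bound on $\bar J^{\rm PSSR}$ follows from Theorem 3 and part (a). ∎

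*Proof of Theorem 4(c).* Let $f_0$ be uniform on $[0,1]$ and $f_1$ uniform on $[0,\rho]$, where $\rho<1$. Then $M_n$ is either $0$ or $\rho^{-n}$. Hence $\kappa^\circ=1/\{2(1-\rho)\}$ and $\psi(s)=1-\rho^s$, and the values $x\le1$ contribute nothing to (12). As $\rho\uparrow1$, each factor in (14) tends to its Wallis bound. All factors are at least one, so $\kappa/\kappa^\circ\to2$.

Consider the policy that stays on a stream until it sees a value above $\rho$, and then moves cyclically to the next. It never leaves the changed stream. Averaged over $k$, it must first pass $(K-1)/2$ unchanged streams, and each takes $1/(1-\rho)$ steps on average. So $J^*\le\kappa^\circ(K-1)$, whereas $\bar J^{\rm PSSR}=\kappa K+O(1)$. Choose $\rho$ so that $\kappa/\kappa^\circ>c$. ∎

### A.5 Proof of Theorem 5

(a) Let $c=\lfloor K/q\rfloor-1$. We may assume $c\ge1$, since otherwise the bound is negative. For $t\ge c$, at least $K-qc\ge q$ streams were not observed in steps $t-c+1,\dots,t$. Each of them has $R^*_{j,t}\ge R_{j,t}\ge c$. So every $k\in S_{t+1}$ has $R^*_{k,t}\ge c$. Consequently, for any $D>0$,
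$$\mathbb P_\infty(k\in S_{t+1},\,R_{k,t}+1<c)\le\mathbb P(\tilde R_{k,t}>D)+\mathbb P_\infty(k\in S_{t+1},\,L_{k,t}>1/D).$$

Almost surely, either stream $k$ is observed finitely often or $L_{k,t}\to0$. So the last probability tends to zero. Letting $D\to\infty$ verifies the hypothesis of Lemma 3(b), and $c\ge K/q-2$ gives the claim.

(b) At least $q$ streams have $w_j(R_{j,t-1}+1)\ge w_{(q)}$. So stream $k$ is observed only when $R_{k,t-1}+1\ge w_{(q)}/w_k$. Lemma 3(b) gives $w_k\bar J_k\ge w_{(q)}/2-2w_k\kappa_k^\circ$. Sum over $k$. ∎

### A.6 Proofs of Corollary 1 and the Gaussian Limit

*Corollary 1.* Under any sampling policy, $\sum_kR_{k,t}-Kt$ is a $\mathbb P_\infty$-martingale, as in Zhang and Mei (2023). Stopping it at $T\wedge n$ gives $K\,\mathbb E_\infty(T\wedge n)\ge A\,\mathbb P_\infty(T\le n)$. Hence $\mathbb E_\infty T\ge\gamma$ and $\mathbb P_\infty(T<\nu)\le\nu/\gamma$.

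Let $n_A$ be the number of post-change observations of stream $k$ needed for the product of their likelihood ratios to reach $A$. This product is at most $R_{k,t}$, so
$$T-\nu\le n_A+\#\{t\ge\nu:k\notin S_t\}.$$
The variable $n_A$ is independent of the past at time $\nu-1$. Lorden (1970) bounds the mean overshoot of the log-likelihood ratio by $v_k/I_k$, so Wald's identity gives $\mathbb En_A\le(\log A)/I_k+v_k/I_k^2$. Given $T\ge\nu$, the second term has mean at most $J_k(\nu)/\mathbb P_\infty(T\ge\nu)$. ∎

*The Gaussian limit.* Let $p_t$ be the $N(-t/2,t)$ density. The series in (12) is a Riemann sum, with mesh $\mu^2$, for
$$\int_0^\infty\frac1t\int d(e^x)\,p_t(x)\,dx\,dt.$$
The integrand in $t$ is continuous, is $O(t^{-1/2})$ at zero, and decays exponentially. So the sum converges to the integral as $\mu\to0$.

Since $\int_0^\infty t^{-1}p_t(x)\,dt=e^{-(x+|x|)/2}/|x|$, the integral equals
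$$\int_0^\infty\tanh(x/2)\,\frac{e^{-x}-e^{-2x}}x\,dx=\log\frac\pi2-\log\frac4\pi.$$
The evaluation uses (13), Frullani's integral and Wallis's formula. Substituting in (12) gives $\kappa/\kappa^\circ\to\pi/2$. ∎
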